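\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,comma,sort&compress]{natbib}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{lmodern,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tp}{\top}
\newcommand{\Mopt}{M_{\mathrm{opt}}}
\DeclareMathOperator{\ran}{ran}

\title{When Is Learning Natural Gradient Descent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shoji, Suzuki and Kozachkov showed that a learning rule is natural gradient descent at each point where it strictly lowers a loss, and they found the best-conditioned metric at such a point. This paper determines when there is a single Riemannian metric that is also valid where learning stops. We give a necessary and sufficient condition for a continuous metric, with no assumption on the critical points, together with its canonical form and its optimal condition number. We also characterize smooth metrics for Morse--Bott losses and for all real-analytic losses. These results remove the nondegeneracy assumption of Brooks and Maas.

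We then optimize over the loss as well. For effective flows with normally hyperbolic equilibria, the best condition number relative to a smooth geometry is determined exactly by the eigenvalues at the equilibria. In discrete time, we disprove the conjecture that every effective rule is natural gradient descent for some loss and metric.
\end{abstract}

\section{Introduction}
Many learning rules in neuroscience and machine learning improve performance without following a gradient. Natural gradient descent \citep{amari} offers a common description of such rules, as steepest descent in a suitable geometry. Shoji, Suzuki and Kozachkov \citep{ssk} showed that a suitable positive definite matrix exists whenever the update makes an acute angle with the negative gradient. They described all such matrices and found the best-conditioned one. They also conjectured that all updates which improve a loss overall have this form, for some choice of loss and metric.

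Their construction says nothing at equilibria, and it can degenerate as training converges. The sharpest result we know at equilibria, due to Brooks and Maas \citep{bm}, requires an invertible Hessian. It therefore excludes overparameterized networks, whose minima are not isolated.

Here we extend the existence, canonical form and optimality results of \citep{ssk} to continuous metrics across arbitrary critical sets (Theorem~\ref{thm:cont}), and we decide when the metric can be smooth for two large classes of losses (Theorem~\ref{thm:smooth}). We then find how much can be gained by changing the loss (Theorem~\ref{thm:loss}), and we show that the conjecture is false (Theorem~\ref{thm:counter}).

\paragraph{Formal Setting}
The parameters $\theta$ range over an open set $\Omega\subseteq\R^D$ and evolve by
\[
\dot\theta=g(\theta)\qquad\text{or}\qquad \theta_{t+1}=\theta_t+\eta\,g(\theta_t).
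\]
Given a differentiable loss $\LL$, write $y=-\nabla\LL$. A \emph{metric for $(g,\LL)$} is a field of symmetric positive definite (SPD) matrices with $M(\theta)g(\theta)=y(\theta)$ at every point, so that $g=-M^{-1}\nabla\LL$. No regularity is implied unless it is stated, and ``smooth'' means $C^\infty$. We write $\kappa=\lambda_{\max}/\lambda_{\min}$ for the condition number.

Metrics defined on the members of an open cover can be \emph{glued} by a smooth partition of unity, because $Mg=y$ is linear in $M$. Gluing preserves a pointwise bound $\kappa(M)<k$, because $\lambda_{\max}-k\lambda_{\min}$ is convex.

\paragraph{Natural Gradient Descent at a Single Point}
Suppose that $y^\tp g>0$, and let $\psi\in[0,\pi/2)$ be the angle between $g$ and $y$. Put
\begin{equation}\label{eq:opt}
K(\psi)=\frac{1+\sin\psi}{1-\sin\psi},\qquad
\Mopt(g,y)=\frac{yy^\tp}{y^\tp g}+\frac{y^\tp y}{y^\tp g}\Big(I-\frac{gg^\tp}{g^\tp g}\Big),
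\end{equation}
and $K(\pi/2)=\infty$. It is proved in \citep{ssk} that $\Mopt$ maps $g$ to $y$, that its extreme eigenvalues are $\frac{\|y\|}{\|g\|}K(\psi)^{\pm1/2}$, and that every SPD matrix mapping $g$ to $y$ has $\kappa\ge K(\psi)$.

\section{Main Results}
\subsection{Continuous-Time Learning Rules}
A continuous metric must map $u$ to $v$ whenever $(u,v)$ is a limit of multiples of nearby pairs $(g,y)$. It must then do the same for linear combinations of such limits, for limits of those, and so on. To record these constraints, define subspaces of $\R^D\times\R^D$ by
\begin{align*}
\Lambda_0(\theta)&=\operatorname{span}\{(g(\theta),y(\theta))\},\\
\Lambda_{j+1}(\theta)&=\operatorname{span}\big\{\lim z_n:\ z_n\in\Lambda_j(\theta_n),\ \theta_n\to\theta\big\}.
\end{align*}
Constant sequences are allowed, so $\Lambda_j\subseteq\Lambda_{j+1}$. Set $\Lambda=\Lambda_{2D+1}$.

\begin{definition}[Admissible Subspace]
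A subspace $\Gamma\subseteq\R^D\times\R^D$ is \emph{admissible} if the bilinear form $((u,v),(u',v'))\mapsto u^\tp v'$ is symmetric and positive definite on $\Gamma$. Its \emph{angle} is the largest angle between $u$ and $v$ over nonzero $(u,v)\in\Gamma$, or $0$ if $\Gamma=\{0\}$. A matrix $M$ \emph{fits} $\Gamma$ if $Mu=v$ for all $(u,v)\in\Gamma$.
\end{definition}

\begin{theorem}[Continuous Metrics]\label{thm:cont}
Let $g$ be any rule and $\LL$ any differentiable loss. There is a continuous metric for $(g,\LL)$ on $\Omega$ if and only if $\Lambda(\theta)$ is admissible for every $\theta\in\Omega$. In that case, let $\Psi(\theta)$ be the angle of $\Lambda(\theta)$.
\begin{enumerate}
\item[(a)] \emph{Canonical form.} Let $p\in\Omega$, and let the $d$ columns of $\binom{U}{Y}$ be a basis of $\Lambda(p)$. The values at $p$ of continuous metrics are exactly the matrices
\begin{equation}\label{eq:canon}
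Y(U^\tp Y)^{-1}Y^\tp+\sum_{i=1}^{D-d}w_iw_i^\tp,\qquad \{w_i\}\text{ a basis of }(\ran U)^\perp .
\end{equation}
\item[(b)] \emph{Optimal metrics.} The smallest condition number of these values is $K(\Psi(p))$. For every continuous function $k$ with $k>K(\Psi)$ on $\Omega$, some continuous metric has $\kappa(M)<k$ on $\Omega$. Hence
\[
\inf_{M\ \mathrm{continuous}}\ \sup_\theta\ \kappa(M(\theta))=\sup_\theta\ \frac{1+\sin\Psi(\theta)}{1-\sin\Psi(\theta)} .
\]
\end{enumerate}
\end{theorem}

On an open set where $(g,y)$ is continuous and nonzero, $\Lambda=\Lambda_0$ and $\Psi=\psi$. The results of \citep{ssk} are this case, $d=1$.

The proof uses a formula for correcting a symmetric matrix. Suppose that $U$ has full column rank and $U^\tp R$ is symmetric. With $U^+=(U^\tp U)^{-1}U^\tp$, put
\begin{equation}\label{eq:delta}
\Delta(U,R)=RU^++(RU^+)^\tp-(U^+)^\tp U^\tp R\,U^+ .
\end{equation}
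This matrix is symmetric, satisfies $\Delta(U,R)\,U=R$, and has norm at most $3\|R\|\|U^+\|$. We also use Lemma~\ref{lem:linear} in Appendix~\ref{app:opt}. It says that the SPD matrices fitting an admissible subspace of angle $\Psi$ are those in \eqref{eq:canon}, and that their least condition number is $K(\Psi)$.

\begin{proof}
If $M$ is a continuous metric, induction on $j$ shows that $M(\theta)$ fits $\Lambda_j(\theta)$ for all $\theta$. Thus $u^\tp v'=u^\tp M(\theta)u'$ on $\Lambda(\theta)$, and $\Lambda(\theta)$ is admissible. From now on, assume that every $\Lambda(\theta)$ is admissible.

\emph{Step 1: the iteration has stopped.} For $j\ge1$ let $X_j=\{\theta:\Lambda_j(\theta)\ne\Lambda_{j-1}(\theta)\}$. If $\Lambda_j=\Lambda_{j-1}$ on an open set, then $\Lambda_{j+1}=\Lambda_j$ there. So $X_{j+1}\subseteq\overline{X_j}$.

We claim that $\dim\Lambda_{2i+1}\ge i+1$ on $X_{2i+1}$. This is clear for $i=0$. Assume it for $i$, and let $\theta\in X_{2i+3}$. Then $\theta$ is a limit of points of $X_{2i+1}$. Taking a convergent subsequence of orthonormal frames gives $\dim\Lambda_{2i+2}(\theta)\ge i+1$, and therefore $\dim\Lambda_{2i+3}(\theta)\ge i+2$.

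An admissible subspace has dimension at most $D$, since $(u,v)\mapsto u$ is injective on it. So $X_{2D+1}$ is empty and $\Lambda=\Lambda_{2D}$. Consequently, if $\theta_n\to p$, $z_n\in\Lambda(\theta_n)$ and $z_n\to z$, then $z\in\Lambda(p)$.

\emph{Step 2: local metrics.} Let $\mathcal H(\theta)$ be the affine space of symmetric matrices fitting $\Lambda(\theta)$. It is nonempty by Lemma~\ref{lem:linear}. Fix $M_0\in\mathcal H(p)$. Choose a basis $\binom{U_\theta}{Y_\theta}$ of $\Lambda(\theta)$ with $U_\theta^\tp U_\theta=I$, and set $R_\theta=Y_\theta-M_0U_\theta$.

We claim that $\|R_\theta\|\to0$ as $\theta\to p$. Otherwise there are $c>0$, points $\theta_n\to p$ and unit vectors $(u_n,v_n)\in\Lambda(\theta_n)$ with $\|v_n-M_0u_n\|\ge c\|u_n\|$. By Step 1, a subsequential limit $(u,v)$ is a unit vector in $\Lambda(p)$. Then $v=M_0u$, and the inequality forces $u=0$, hence $v=0$. This is a contradiction.

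Now $M_0+\Delta(U_\theta,R_\theta)$ lies in $\mathcal H(\theta)$ and tends to $M_0$, so $\mathcal H$ is lower semicontinuous. Michael's theorem \citep{michael} states that a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection, whose value at one point may be prescribed. So every SPD matrix fitting $\Lambda(p)$ is the value at $p$ of a continuous metric defined near $p$.

\emph{Step 3: gluing.} Gluing these local metrics gives a continuous metric on $\Omega$. We may arrange that only one chosen local metric contributes at $p$. With Lemma~\ref{lem:linear}, this proves (a) and the first claim in (b). For the second claim, start at each $p$ from a matrix of condition number $K(\Psi(p))<k(p)$. Shrink its neighborhood until $\kappa(M)<k$ holds there, and then glue.
\end{proof}

The proof does not use that $y$ is a gradient. It also covers time-dependent rules, with $(\theta,t)$ as the base point.

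\paragraph{One Round of Limits Is Not Enough}
On $\R^3$, take $\LL=x_1^3+x_1x_2^2x_3^2$ and $g=\operatorname{diag}(1,2+\sin(1/x_3),1)\,y$, with $g=y$ where $x_3=0$. Since $|y_2|\le|x_3||y_1|$, the identity fits $\Lambda_1$ where $x_3=0$. So every $\Lambda_1(\theta)$ is admissible. For $c\ne0$, limits along $(t,0,c)$ and $(t,t,c)$ show that $\Lambda_1(0,0,c)$ contains $((2+\sin(1/c))e_2,e_2)$. Hence $\Lambda_2(0)$ contains both $(e_2,e_2)$ and $(3e_2,e_2)$, and there is no continuous metric.

\paragraph{Smooth Metrics}
A smooth loss is \emph{Morse--Bott} if its critical set $Z$ is a submanifold and $\ker\nabla^2\LL(p)=T_pZ$ for all $p\in Z$. The components of $Z$ may have different dimensions. For example, a squared error is Morse--Bott near any exact fit at which the Jacobian of the residual is surjective.

\begin{theorem}[Smooth Metrics]\label{thm:smooth}
Let $g$ and $\LL$ be smooth.
\begin{enumerate}
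\item[(a)] If $\LL$ is Morse--Bott, the following are equivalent:
\begin{enumerate}
\item[(i)] there is a smooth metric for $(g,\LL)$;
\item[(ii)] there is a continuous metric for $(g,\LL)$;
\item[(iii)] $y^\tp g>0$ off $Z$, $g=0$ on $Z$, and at each $p\in Z$ the matrix $-HA$ is symmetric positive semidefinite with kernel $T_pZ$, where $H=\nabla^2\LL(p)$ and $A=Dg(p)$.
\end{enumerate}
In that case $\Lambda(p)=\{(Ax,-Hx):x\in\R^D\}$ for $p\in Z$, and parts (a) and (b) of Theorem~\ref{thm:cont} hold for smooth metrics.
\item[(b)] If $\LL$ is real analytic, with any critical set, there is a smooth metric if and only if at every $p\in\Omega$ the equation $g=Py$ has a solution in formal power series at $p$, with $P$ symmetric and $P(p)\succ0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. In (a), the angle between $Ax$ and $-Hx$ is the limit of $\psi(p+tx)$ as $t\to0$. So if $Z\ne\Omega$ and a smooth metric exists, the infimum of $\sup\kappa(M)$ over smooth metrics equals the pointwise bound $\sup_{\theta\notin Z}K(\psi(\theta))$.

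For other losses, (ii) need not imply (i). Take $\LL=(x_1^4+x_2^4)/4$ and $g=y+(x_1^2x_2^2,0)$ near the origin. Since $\|g-y\|=o(\|y\|)$, Theorem~\ref{thm:cont} gives a continuous metric. There is no smooth one, because $x_1^2x_2^2$ is not in the ideal $(x_1^3,x_2^3)$ of formal power series.

\paragraph{Choosing the Loss}
We now allow a new loss $V$, as the conjecture of \citep{ssk} does. Let $g$ be smooth on $\R^D$, with flow $\phi_t$ defined for $t\ge0$, and let $E=\{g=0\}$. We call $g$ \emph{effective} if there are a smooth loss $\LL$ and a window $m>0$ such that
\[
\LL(\phi_m\theta)<\LL(\theta)\ \text{ for all }\theta\notin E,\qquad\text{and }\LL(E)\text{ has measure zero}.
\]
The first condition is that of \citep{ssk}, and it permits the loss to rise temporarily. The second holds if $E$ is countable. By Sard's theorem, it also holds if the rule stops only at critical points of $\LL$. As in \citep{ssk}, put $\LL_{\mathrm{avg}}=\frac1m\int_0^m\LL\circ\phi_t\,dt$.

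The equilibria are \emph{normally hyperbolic} if $E$ is a submanifold and, at each $p\in E$, exactly $D-\dim T_pE$ eigenvalues of $Dg(p)$ lie off the imaginary axis, counted with multiplicity. Saddles are allowed. The \emph{spectral angle} $\alpha(p)\in[0,\pi/2]$ is the largest angle between the real axis and a nonzero eigenvalue of $Dg(p)$, or $0$ if there is none.

We measure conditioning against a reference SPD field $G$, by $\kappa_G(M)=\kappa(G^{-1/2}MG^{-1/2})$. The choice $G=I$ gives the usual condition number. Optimizing over continuous $G$ removes the dependence on coordinates.

\begin{theorem}[Optimal Loss and Metric]\label{thm:loss}\leavevmode
\begin{enumerate}
\item[(a)] Let $p$ be an equilibrium of any smooth rule, with $\alpha(p)>0$. Let $V$ be any differentiable loss and $M$ any metric for $(g,V)$, both defined at least on the non-equilibrium points near $p$. Then for every continuous SPD field $G$ near $p$,
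\[
\limsup_{\theta\to p}\ \kappa_G(M(\theta))\ \ge\ K(\alpha(p)).
\]
\item[(b)] Let $g$ be effective, with normally hyperbolic equilibria. Let $C$ be compact, let $\delta>0$, and let $k>1$ exceed $\sup_{p\in E\cap C}K(\alpha(p))$. On a neighborhood of $C$ there are a smooth loss $V$, a smooth SPD field $G$, and a metric $M$ for $(g,V)$ that is smooth off $E$, such that
\[
|V-\LL_{\mathrm{avg}}|<\delta\qquad\text{and}\qquad G\preceq M\preceq kG .
\]
\item[(c)] A rule as in (b) has a smooth loss and a smooth metric near every compact set if and only if there is a smooth SPD field $S$ on $E$ with $S(p)Dg(p)$ symmetric. For isolated equilibria, this means that every $Dg(p)$ is diagonalizable over $\R$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:loss}. The supremum in (b) is finite, because the nonzero eigenvalues vary continuously along $E$ and avoid the imaginary axis. So on compact sets these rules always have a metric whose eigenvalues are bounded away from zero and infinity. By (a), the threshold for $k$ cannot be lowered. It is the formula of \citep{ssk}, with the angle between update and gradient replaced by an angle that depends on the rule alone.

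\subsection{Discrete-Time Learning Rules}
Theorems~\ref{thm:cont} and~\ref{thm:smooth} involve only $g$ and $\LL$, so they apply to discrete rules at any learning rate. Theorem~\ref{thm:loss}(b) does not carry over.

\begin{theorem}[Learning That Is Not Natural Gradient Descent]\label{thm:counter}
For every $D\ge2$ there are a polynomial loss $\LL\ge0$ and a real-analytic rule $\theta_{t+1}=F(\theta_t)$ on $\R^D$ with the following properties.
\begin{enumerate}
\item[(a)] The critical points of $\LL$ are fixed, and every step from any other point strictly lowers $\LL$. From almost every initial point, $\LL(\theta_t)\to0$ geometrically.
\item[(b)] There are no differentiable loss $V$, SPD field $M$ and $\eta>0$ such that $F(\theta)=\theta-\eta M(\theta)^{-1}\nabla V(\theta)$ at all non-fixed points.
\end{enumerate}
Moreover, $F$ can be taken arbitrarily close to the identity on any given compact set.
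\end{theorem}

\begin{proof}
Write $\theta=(z,w)\in\mathbb C\times\R^{D-2}$ and $s=|z|^2$. For $\mu>0$, put
\[
\rho(s)=\sqrt{\frac{1+3\mu}{1+\mu s}},\qquad \omega=\arccos\frac1{\rho(1)}\in\Big(0,\frac\pi2\Big),
\]
and define
\[
\LL=(s-3)^2+\|w\|^2,\qquad F(z,w)=\Big(\rho(s)\,e^{i\omega(3-s)/2}z,\ \frac{w}{1+\mu}\Big).
\]
One step replaces $s-3$ by $s\rho(s)^2-3=(s-3)/(1+\mu s)$. Hence
\[
\LL(F(\theta))=\frac{(s-3)^2}{(1+\mu s)^2}+\frac{\|w\|^2}{(1+\mu)^2}.
\]
This is less than $\LL(\theta)$ unless $w=0$ and $s\in\{0,3\}$. Those are exactly the critical points, and $F$ fixes them. If $z_0\ne0$, then $s_t\ge\min(s_0,3)>0$ for all $t$, so the decay is geometric. This proves (a).

On the circle $|z|=1$, $w=0$, we have $\rho(1)e^{i\omega}=1+i\tan\omega$. The step $q=F(\theta)-\theta=(iz\tan\omega,0)$ is therefore nonzero and tangent to the circle. Suppose that $V$, $M$ and $\eta$ exist. At a point where $V$ is largest on the circle, $q^\tp Mq=-\eta\,q^\tp\nabla V=0$, contradicting $M\succ0$. This proves (b). Finally, $F$ tends to the identity locally uniformly as $\mu\to0$.
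\end{proof}

Letting $V$ and $M$ depend on $t$ does not help, since the argument applies at each fixed time. Adding $t$ as a further \emph{parameter} does give a representation, but for a reason unrelated to learning: every dynamical system then lowers the loss $-t$. There is no conflict with the small-learning-rate result of \citep{ssk}, whose threshold depends on the rule and the point.

\paragraph{Convex Losses}
If a step lowers a convex loss, then $y^\tp g>0$ and \eqref{eq:opt} applies. With a window of two steps, however, the conjecture fails even for $\LL=\|\theta\|^2$. On $\mathbb C\times\R$ take the polynomial rule
\[
F(z,h)=\big((1+i)fz,\ f^2|z|^2\big),\qquad f=2h-|z|^2 .
\]
Then $f\circ F=0$, so $F\circ F=0$. Every run reaches the minimizer in two steps. On the circle $|z|=h=1$ the step is $(iz,0)$, so the argument above excludes every loss and metric.

\paragraph{Single Trajectories}
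The conjecture can also be read as a statement about one run. The next result decides this version for runs whose loss eventually falls, and stays, a definite amount below each value it has taken.

\begin{prop}\label{prop:run}
Let $\LL$ be continuous. Let $(\theta_t)_{t\ge0}$ have nonzero steps $g_t=\theta_{t+1}-\theta_t$, and suppose that $\limsup_n\LL(\theta_n)<\LL(\theta_t)$ for every $t$. There are a smooth $V$ on $\R^D$ and SPD matrices $M_t$ with $g_t=-M_t^{-1}\nabla V(\theta_t)$ for all $t$ if and only if, for every visited point $p$, the convex hull of $\{g_t:\theta_t=p\}$ omits $0$.
\end{prop}

\begin{proof}
A representation gives $\nabla V(p)^\tp g_t<0$ whenever $\theta_t=p$, which proves necessity.

Conversely, by the hypothesis on $\LL$, each visited point $p$ has a neighborhood containing $\theta_t$ for only finitely many $t$. So some ball about $p$ contains no other visited point. Separating $0$ from the convex hull of the finitely many steps taken at $p$ gives a vector $y_p$ with $y_p^\tp g_t>0$ whenever $\theta_t=p$. Choose a smooth $V_p$, compactly supported in the ball, with $-\nabla V_p(p)=y_p$. For positive $\epsilon_p$ decreasing fast enough, $V=\sum_p\epsilon_pV_p$ converges with all derivatives, and $-\nabla V(p)=\epsilon_py_p$. Take $M_t=\Mopt(g_t,-\nabla V(\theta_t))$.
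\end{proof}

The condition holds if no point is visited twice. It fails for the run $0,1,-1,0,-2,-1,\dots$, although this run lowers $\LL=e^\theta$ over every window of length two.

\section{Applications}
\paragraph{Linear Dynamics and Momentum}
Let $\dot\theta=A\theta$ be asymptotically stable. The loss used in \citep{ssk} is $\theta^\tp P\theta$, where $PA+A^\tp P=-I$. By Theorem~\ref{thm:smooth}, it has a continuous metric only if $PA$ is symmetric, which forces $A=-\frac12P^{-1}$ to be symmetric. By Theorem~\ref{thm:loss}(c), some smooth loss has a smooth metric near the origin exactly when $A$ is diagonalizable over $\R$.

Consider the momentum flow $\ddot x+\gamma\dot x+Hx=0$ on the state $(x,\dot x)$, with $H\succ0$, $\kappa(H)>1$ and the standard damping $\gamma=2\sqrt{\lambda_{\min}(H)}$. Its eigenvalues solve $\lambda^2+\gamma\lambda+h=0$, where $h$ is an eigenvalue of $H$. Hence $\cos\alpha=\kappa(H)^{-1/2}$, and
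\[
K(\alpha)=\big(\sqrt{\kappa(H)}+\sqrt{\kappa(H)-1}\big)^2 .
\]
For every loss, every metric for this flow is discontinuous at the minimum, as one sees by taking $G=M$ in Theorem~\ref{thm:loss}(a). The limit superior of its condition number there is at least $K(\alpha)$, which is about $4\kappa(H)$ when $\kappa(H)$ is large.

\paragraph{Feedback Alignment}
Take a two-layer linear network with residual $r=W_2W_1-T$ and loss $\LL=\frac12\|r\|_F^2$. Feedback alignment \citep{fa} with a fixed matrix $B\ne0$ is the rule
\[
(\dot W_1,\dot W_2)=-\mathcal Br,\qquad \mathcal Br=(Br,\ rW_1^\tp).
\]
Let $p$ be an exact fit at which $W_2$ has full row rank. Then $J=Dr$ is surjective and $\LL$ is Morse--Bott near $p$. The minima are not isolated, so \citep{bm} does not apply. At exact fits near $p$ we have $H=J^\tp J$ and $A=-\mathcal BJ$, so
\[
-HA=J^\tp(J\mathcal B)J,\qquad J\mathcal Br=W_2Br+rW_1^\tp W_1 .
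\]
The operator $J\mathcal B$ is symmetric exactly when $W_2B$ is. There are three consequences.

First, suppose that there is one output and $W_2B>0$ at $p$. Then $J\mathcal B$ is SPD near $p$, and $y^\tp g=\langle r,J\mathcal Br\rangle>0$ for $r\ne0$. Theorem~\ref{thm:smooth} gives a smooth metric near $p$.

Second, with two or more outputs, $\LL$ has no continuous metric on any neighborhood of $p$. The points $(X^{-1}W_1,W_2X)$ are also exact fits, so $W_2XB$ would be symmetric for all $X$ near $I$, and by linearity for all $X$. This fails for $X=ab^\tp$ when $W_2a$ and $B^\tp b$ are linearly independent.

Third, suppose that $W_2B$ has a non-real eigenvalue. The eigenvalues of $J\mathcal B$ are the sums of those of $W_2B$ and $W_1^\tp W_1$, so $A$ has a non-real eigenvalue too. By Theorem~\ref{thm:loss}(a), no loss at all has a continuous metric near $p$.

\section{Discussion}
\paragraph{Contributions and Related Work}
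Away from equilibria, the passage from a strict Lyapunov function to a metric is due to McLachlan, Quispel and Robidoux \citep{mqr} and to B\'arta, Chill and Fa\v{s}angov\'a \citep{bcf}. The latter asked about extending the metric to the equilibria. B\'il\'y \citep{bily} treated continuous extension to an isolated equilibrium. Brooks and Maas \citep{bm} settled the nondegenerate case, obtaining smooth metrics from analytic data and $C^k$ metrics from $C^{k+1}$ data. Theorem~\ref{thm:cont} answers the question for continuous metrics and arbitrary critical sets, and adds the optimal condition number. Theorem~\ref{thm:smooth} treats smooth metrics at degenerate and non-isolated critical points.

A preprint of B\'arta \citep{barta} works in Hilbert spaces and also studies stationary points; we have not compared its results with ours in detail. Positive tensors that need not be symmetric are considered by Cieliebak \citep{cieliebak} and, for Morse--Bott functions among others, by \'Alvarez-Gavela, Eliashberg and Nadler \citep{aen}. The role of a symmetry condition on the feedback weights in making feedback alignment a gradient rule is noted in \citep{curl}.

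Several of our tools are borrowed. The iteration of limits and the dimension count in Step~1 go back to Glaeser \citep{glaeser,bmp}. Fefferman and Koll\'ar \citep{fk} combined them with Michael's theorem to solve linear equations in continuous functions, and they record an example of Hochster in which one round is insufficient. Our additions are the treatment of symmetry, positivity and conditioning. For a single subspace, admissibility is Schnabel's condition for multiple secant equations \citep{schnabel}. Lemma~\ref{lem:linear} combines the Kantorovich inequality \citep{hj} with a finite-dimensional form of Krein's extension theorem \citep{krein}. Identity \eqref{eq:chris} is a form of \citep[Lemma 4.1]{bm}, which we apply once to functions in place of a recursion on Taylor coefficients. Theorem~\ref{thm:smooth}(b) is a short consequence of Malgrange's work \citep{malgrange}.

It is classical that smooth gradient flows have real linearized spectra and no closed orbits. Lyapunov functions of a prescribed local form appear in \citep{smale,meyer}, and the time average that we use to build them is from \citep{ssk}. To our knowledge, the sharp constant in Theorem~\ref{thm:loss} and the counterexamples to the conjecture are new.

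\paragraph{Limitations \& Future Work}
We do not characterize smooth metrics for losses that are neither Morse--Bott nor analytic, and the analytic criterion is stated in terms of full Taylor series. Parts (b) and (c) of Theorem~\ref{thm:loss} concern compact sets and normally hyperbolic equilibria. The constant in (b) is sharp when the reference field $G$ may be chosen. For $G=I$ we prove only the lower bound. Stochastic rules are not treated.

\appendix
\section{Optimal Metric}\label{app:opt}
\begin{lemma}\label{lem:linear}
Let $\Gamma$ be admissible, with angle $\Psi$ and with the $d$ columns of $\binom UY$ as a basis. The SPD matrices fitting $\Gamma$ are exactly those in \eqref{eq:canon}. Their least condition number is $K(\Psi)$.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. Otherwise $U^\tp Y$ is SPD, so $U$ has full column rank.

\emph{Canonical form.} A matrix \eqref{eq:canon} is positive semidefinite and maps $U$ to $Y$. A vector in its kernel has the form $Uc$ with $Y^\tp Uc=0$, so it is zero. Conversely, let $M$ be SPD with $MU=Y$, and put $M'=M-Y(U^\tp Y)^{-1}Y^\tp$. Then
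\[
x^\tp M'x=\min_c\,(x-Uc)^\tp M(x-Uc).
\]
So $M'$ is positive semidefinite with kernel $\ran U$, and its spectral decomposition gives the $w_i$.

\emph{Lower bound.} Let $M$ fit $\Gamma$ and have extreme eigenvalues $0<a\le b$. From $(M-aI)(bI-M)\succeq0$ we get
\begin{equation}\label{eq:sector}
\|v\|^2+ab\|u\|^2\le(a+b)\,u^\tp v\qquad\text{for all }(u,v)\in\Gamma .
\end{equation}
The left side is at least $2\sqrt{ab}\,\|u\|\|v\|$. Hence $\cos\Psi\ge2\sqrt{ab}/(a+b)$, which is equivalent to $b/a\ge K(\Psi)$.

\emph{Choice of scale.} The set $\Sigma=\{(u,v)\in\Gamma:u^\tp v=1\}$ is the unit sphere of an inner product on $\Gamma$. For $s>0$, let
\[
f_s(u,v)=s\|u\|^2+s^{-1}\|v\|^2,\qquad f(s)=\max_\Sigma f_s .
\]
The function $f$ is continuous and tends to infinity at $0$ and at $\infty$. So it has a minimizer $s_*$. The maximizers of $f_{s_*}$ form a set $T\cap\Sigma$, where $T$ is the top eigenspace of this quadratic form.

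Suppose that the form $s_*\|u\|^2-s_*^{-1}\|v\|^2$ were definite on $T$. Then, for $s$ near $s_*$, the derivative $\partial_sf_s$ would have a fixed sign and be bounded away from zero on an open neighborhood of $T\cap\Sigma$ in $\Sigma$. On the rest of $\Sigma$, $f_{s_*}$ is at most $f(s_*)-c$ for some $c>0$. A small change of $s$ would therefore lower $f$, which is impossible. So some $(u,v)\in T\cap\Sigma$ has $s_*\|u\|=\|v\|$, and
\[
f(s_*)=2\|u\|\|v\|\le2/\cos\Psi .
\]
Put $a=s_*K(\Psi)^{-1/2}$ and $b=s_*K(\Psi)^{1/2}$. Then $ab=s_*^2$ and $a+b=2s_*/\cos\Psi$, so \eqref{eq:sector} holds for these $a$ and $b$.

\emph{Construction.} With $R=Y-aU$, inequality \eqref{eq:sector} reads $R^\tp R\preceq(b-a)\,U^\tp R$. If $a=b$, then $R=0$ and $aI$ fits $\Gamma$. Otherwise $N=U^\tp R$ is symmetric positive semidefinite and $\ker N\subseteq\ker R$. With $N^+$ the pseudoinverse, put
\[
M=aI+RN^+R^\tp .
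\]
Then $MU=aU+RN^+N=Y$. Also $\|R(N^+)^{1/2}\|^2\le b-a$, so $aI\preceq M\preceq bI$. Thus $\kappa(M)\le K(\Psi)$.
\end{proof}

\section{Smooth Metrics}\label{app:smooth}
\begin{proof}[Proof of Theorem~\ref{thm:smooth}(a)]
Clearly (i) implies (ii). Assume (ii). Then $g=M^{-1}y$ gives the first two conditions in (iii). For $p\in Z$, divide $M(p+tx)g(p+tx)=y(p+tx)$ by $t$ and let $t\to0$. This gives $M(p)A=-H$. So $-HA=A^\tp M(p)A$ is symmetric positive semidefinite, with kernel $\ker A=\ker H=T_pZ$.

Now assume (iii). We construct a smooth metric near each $p$, with a prescribed value $M_0$ at $p$. If $p\notin Z$, let $M_0$ be any SPD matrix with $M_0g(p)=y(p)$. Then $M_0+\Delta(g,y-M_0g)$ is such a metric.

Let $p\in Z$, and let $d$ be the codimension of $Z$ at $p$. If $d=0$, then $g=y=0$ near $p$ and any constant SPD matrix works. Otherwise choose a submersion $\xi$ to $\R^d$ with $Z=\{\xi=0\}$ near $p$. By Hadamard's lemma,
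\[
g=U\xi,\qquad y=Y\xi
\]
for smooth $D\times d$ matrix fields $U$ and $Y$. On $Z$ we have $A=U\,D\xi$ and $-H=Y\,D\xi$, so $-HA=(D\xi)^\tp Y^\tp U\,D\xi$. Condition (iii) thus says that $Y^\tp U$ is SPD on $Z$. In particular, $U$ and $Y$ have full column rank near $p$, and $\Gamma=\{(Ax,-Hx)\}$ at $p$ is admissible.

We next modify $U$ so that $Y^\tp U$ is symmetric off $Z$ as well. The skew part $N=\frac12(Y^\tp U-U^\tp Y)$ vanishes on $Z$. By Hadamard's lemma again, $(N\xi)_i=\sum_{j,l}c_{ijl}\xi_j\xi_l$ with smooth coefficients, which we may take to satisfy $c_{ijl}=c_{ilj}$. Define
\begin{equation}\label{eq:chris}
S_{ij}=\sum_l(c_{ijl}+c_{jil}-c_{lij})\,\xi_l .
\end{equation}
Then $S$ is symmetric and vanishes on $Z$. Also $S\xi=N\xi$, because the last two terms cancel on exchanging $j$ and $l$. Put
\[
\widetilde U=U-Y(Y^\tp Y)^{-1}(N-S).
\]
Then $\widetilde U\xi=g$, $\widetilde U(p)=U(p)$, and $Y^\tp\widetilde U=Y^\tp U-N+S$ is symmetric. For any SPD matrix $M_0$ fitting $\Gamma$, the field
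\[
M=M_0+\Delta(\widetilde U,\ Y-M_0\widetilde U)
\]
is smooth and symmetric, equals $M_0$ at $p$, and satisfies $M\widetilde U=Y$. Hence $Mg=y$, and $M\succ0$ near $p$. Gluing proves (i).

It remains to identify $\Lambda(p)$. Difference quotients give $\Gamma\subseteq\Lambda_1(p)$. Conversely, each $M_0$ above is the value of a continuous local metric, so it fits $\Lambda(p)$. Let $(u,v)\in\Lambda(p)$. Comparing $M_0$ with $M_0+ww^\tp$ for $w\perp\ran A$ shows that $u=Ax$ for some $x$. Then $v=M_0Ax=-Hx$, so $\Lambda(p)=\Gamma$. Step~3 in the proof of Theorem~\ref{thm:cont} now applies to the smooth local metrics.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(b)]
For necessity, take the Taylor series of $M^{-1}$. For sufficiency we use two facts about a matrix $\mathcal A$ of real-analytic functions \citep[Chapters III and VI]{malgrange}.
\begin{enumerate}
\item If $f$ is smooth and $\mathcal Ax=f$ has a formal power series solution at every point, then it has a smooth solution.
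\item Every formal solution of $\mathcal Ax=0$ at a point is a finite linear combination, with formal coefficients, of convergent solutions. This is the flatness of formal over convergent power series.
\end{enumerate}
The equation $Py=g$ is a system of this kind in the entries of a symmetric matrix $P$. By the first fact it has a smooth symmetric solution $P_1$, which need not be positive.

Fix $p$, and let $\widehat P$ be a formal solution at $p$ with $\widehat P(p)\succ0$. By the second fact, $\widehat P$ minus the Taylor series of $P_1$ equals $\sum_j\hat c_jN_j$, where the $\hat c_j$ are formal series and the $N_j$ are symmetric analytic matrices with $N_jy=0$. The field $P_1+\sum_j\hat c_j(p)N_j$ is a smooth solution near $p$, and its value at $p$ is $\widehat P(p)\succ0$. Its inverse is a smooth metric near $p$. Gluing finishes the proof.
\end{proof}

\section{Optimal Loss}\label{app:loss}
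\paragraph{Lower Bound for All Losses}
\begin{proof}[Proof of Theorem~\ref{thm:loss}(a)]
An affine change of coordinates acts on $M$ and $G$ by the same congruence, and it preserves $\kappa_G(M)$ and $\alpha=\alpha(p)$. So assume that $p=0$ and $G(0)=I$. Since $\kappa_G(M)\ge\kappa(M)/\kappa(G)$ and $\kappa(G)\to1$, it suffices to bound $\kappa(M)$.

Let $\lambda$ be a non-real eigenvalue of $Dg(0)$ at angle $\alpha$ to the real axis. Identify a corresponding real invariant plane isometrically with $\mathbb C$. On this plane $Dg(0)$ acts as $Bz=az+b\bar z$. Comparing traces and determinants gives
\[
\operatorname{Re}a=\operatorname{Re}\lambda,\qquad |a|^2-|b|^2=|\lambda|^2 .
\]
So $|a|\ge|\lambda|$, and $a$ makes an angle of at least $\alpha$ with the real axis. Choose $\beta$ with $|\beta|\le\pi/2-\alpha$ such that $e^{i\beta}a$ is imaginary. Then $e^{i\beta}B$ has zero trace and positive determinant. The nonzero orbits of $\dot z=e^{i\beta}Bz$ are therefore ellipses, and there are arbitrarily small ones.

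On a small ellipse, $g(z)=Bz+o(|z|)$ is nonzero and makes an angle of at most $|\beta|+o(1)$ with the tangent $e^{i\beta}Bz$. At a point where $V$ is largest on the ellipse, the nonzero vector $Mg=-\nabla V$ is orthogonal to that tangent. The angle between $g$ and $Mg$ is then at least $\pi/2-|\beta|-o(1)\ge\alpha-o(1)$. So $\kappa(M)\ge K(\alpha-o(1))$ at that point. Now let the ellipse shrink to $0$.
\end{proof}

\paragraph{From Local to Global Losses}
The next lemma makes no assumption on the type of the equilibria.

\begin{lemma}\label{lem:graft}
Let $g$ be effective, let $C$ be compact, and let $\delta>0$. Let $Q$ be smooth on an open set $\mathcal N\supseteq E\cap C$, with $\nabla Q^\tp g<0$ on $\mathcal N\setminus E$. Then there are a smooth $V$ on $\R^D$ and $\epsilon>0$ such that $|V-\LL_{\mathrm{avg}}|<\delta$, $\nabla V^\tp g<0$ on $C\setminus E$, and $\nabla V=\epsilon\nabla Q$ on an open set $\mathcal N'$ with $E\cap C\subseteq\mathcal N'\subseteq\mathcal N$.
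\end{lemma}

\begin{proof}
Choose a smooth $\chi$, compactly supported in $\mathcal N$, that equals $1$ on an open set $\mathcal N_1\supseteq E\cap C$. By compactness, $\LL-\LL\circ\phi_m\ge c$ on $C\setminus\mathcal N_1$ for some $c>0$. We may assume that $\delta<c$.

The set $\LL(E\cap C)$ is compact and has measure zero. So there is a smooth $b\colon\R\to[0,1]$ that equals $1$ near this set and has $\int b<\delta/2$. Put
\[
h(s)=s-\int_{-\infty}^sb,\qquad V_0(\theta)=\frac1m\int_0^mh\big(\LL(\phi_t\theta)\big)\,dt .
\]
Then $V_0$ is smooth, $|V_0-\LL_{\mathrm{avg}}|<\delta/2$, and
\[
\nabla V_0^\tp g=\frac{h(\LL\circ\phi_m)-h(\LL)}{m}.
\]
The function $h$ is nondecreasing, and $h(s)-h(s')\ge s-s'-\delta/2$ for $s\ge s'$. Hence $\nabla V_0^\tp g\le0$ everywhere, and $\nabla V_0^\tp g\le-c/(2m)$ on $C\setminus\mathcal N_1$.

If $\theta$ is close enough to $p\in E\cap C$, then for $0\le t\le m$ the value $\LL(\phi_t\theta)$ stays in an interval about $\LL(p)$ on which $h$ is constant. So $\nabla V_0=0$ near $E\cap C$.

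Set $V=V_0+\epsilon\chi Q$. For every $\epsilon>0$ we have $\nabla V^\tp g<0$ on $\mathcal N_1\setminus E$, and $\nabla V=\epsilon\nabla Q$ near $E\cap C$. For small $\epsilon$ we also have $\nabla V^\tp g<0$ on $C\setminus\mathcal N_1$, and $|V-V_0|<\delta/2$.
\end{proof}

\paragraph{Approaching the Bound}
\begin{proof}[Proof of Theorem~\ref{thm:loss}(b)]
Fix $k'\in(1,k)$ exceeding $\sup_{E\cap C}K(\alpha)$.

\emph{Near one equilibrium.} Let $p\in E\cap C$. By normal hyperbolicity and the real Jordan form, there are affine coordinates $(s,x)$ centered at $p$ in which $T_pE=\{x=0\}$ and $Dg(p)=0\oplus B$. Rescaling the Jordan basis makes $B$ as close as we wish to a fixed block diagonal matrix $B_0$. Each block of $B_0$ corresponds to a nonzero eigenvalue $\lambda$. It equals $\operatorname{sign}(\operatorname{Re}\lambda)|\lambda|$ times either the number $1$ or a plane rotation through an angle of size at most $\alpha(p)$.

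Let $H_0$ be the invertible diagonal matrix obtained from $B_0$ by replacing these rotations by identities. For $x\ne0$, the vectors $B_0x$ and $H_0x$ have the same length and make an angle of at most $\alpha(p)$.

Near $p$, the manifold $E$ is a graph $x=f(s)$ with $Df(0)=0$. Put $\xi=x-f(s)$ and $Q_p=-\frac12\xi^\tp H_0\xi$. Since $g$ vanishes on $E$, we have, as $\theta\to p$,
\[
g=(0,B\xi)+o(\|\xi\|),\qquad -\nabla Q_p=(0,H_0\xi)+o(\|\xi\|).
\]
Take $B$ close enough to $B_0$, and then take a small enough neighborhood of $p$. By the eigenvalue formula for \eqref{eq:opt}, the spectrum of $\Mopt(g,-\nabla Q_p)$ lies in $[k'^{-1/2},k'^{1/2}]$ at all points of this neighborhood outside $E$. Returning to the original coordinates, we get a constant SPD matrix $G_p$ and a smooth field $M_p$, defined near $p$ and off $E$, such that
\[
M_p\,g=-\nabla Q_p,\qquad G_p\preceq M_p\preceq k'G_p,\qquad Q_p=O(\|g\|^2).
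\]

\emph{Near all equilibria.} Cover $E\cap C$ by finitely many of these neighborhoods. Choose smooth $\chi_j\ge0$, compactly supported in them, with $\sum\chi_j=1$ near $E\cap C$. Put
\[
Q=\sum\chi_jQ_j,\qquad G'=\sum\chi_jG_j,\qquad M'=\sum\chi_jM_j .
\]
Off $E$ we have $G'\preceq M'\preceq k'G'$ and $-\nabla Q=M'g+e$, where $e=-\sum Q_j\nabla\chi_j=O(\|g\|^2)$. By \eqref{eq:delta}, the field $M''=M'+\Delta(g,e)$ maps $g$ to $-\nabla Q$, and $\|M''-M'\|=O(\|g\|)$.

Put $G''=\sqrt{k'/k}\,G'$. Since $\sqrt{k'/k}<1$ and $\sqrt{kk'}>k'$, there is a neighborhood $\mathcal N$ of $E\cap C$ on which $G''\succ0$ and, off $E$,
\[
G''\preceq M''\preceq kG'' .
\]
On $\mathcal N\cap E$, where $g=\nabla Q=0$, define $M''=G''$.

\emph{On all of $C$.} We have $\nabla Q^\tp g=-g^\tp M''g<0$ on $\mathcal N\setminus E$, so Lemma~\ref{lem:graft} supplies $V$, $\epsilon$ and $\mathcal N'$. The open sets $\mathcal N'$ and $\{\nabla V^\tp g<0\}$ cover $C$. On the first, take $(G,M)=(\epsilon G'',\epsilon M'')$. On the second, take $G=M=\Mopt(g,-\nabla V)$. Gluing both fields with the same partition of unity preserves $Mg=-\nabla V$ and $G\preceq M\preceq kG$.
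\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}(c)]
Suppose that $Mg=-\nabla V$ near $p\in E$, with $M$ and $V$ smooth. Then $M\,Dg=-\nabla^2V$ is symmetric on $E$ near $p$. A partition of unity on $E$ assembles these restrictions of $M$ into a field $S$.

Conversely, let $S$ be given, and write $A_p=Dg(p)$. Let $\pi$ be the nearest-point projection onto $E$, which is smooth near $E\cap C$. Define
\[
Q(\theta)=-\tfrac12(\theta-\pi\theta)^\tp S(\pi\theta)A_{\pi\theta}\,(\theta-\pi\theta).
\]
At $p\in E$, the matrix $S(p)A_p$ is symmetric with kernel $T_pE$. Hence $\nabla Q(p)=0$ and $\nabla^2Q(p)=-S(p)A_p$. It follows that
\[
-\nabla Q(\theta)=S(\pi\theta)g(\theta)+O(\|\theta-\pi\theta\|^2).
\]
Since $\ker A_p=T_pE$, we also have $\|g(\theta)\|\ge c\|\theta-\pi\theta\|$ near $E\cap C$, for some $c>0$. So on a neighborhood of $E\cap C$ we have $\nabla Q^\tp g<0$ off $E$, and $Q$ is Morse--Bott with critical set $E$. Moreover $-\nabla^2Q(p)A_p=A_p^\tp S(p)A_p$. Theorem~\ref{thm:smooth}(a) gives a smooth metric $M''$ for $(g,Q)$ on this neighborhood. Apply Lemma~\ref{lem:graft}, and glue $\epsilon M''$ to $\Mopt(g,-\nabla V)$ as before.

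Finally, if $S$ is SPD and $SA$ is symmetric, then $A$ is similar to the symmetric matrix $S^{1/2}AS^{-1/2}$. If $XAX^{-1}$ is diagonal for a real matrix $X$, then $S=X^\tp X$ makes $SA$ symmetric. This proves the statement about isolated equilibria.
\end{proof}

\end{document}
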